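# Viscosity approximation with Nesterov momentum for convex optimization: exact conditions on power-type parameters for strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We add momentum to the viscosity proximal gradient method for minimizing a convex sum $f+g$ in a real Hilbert space. Here $\nabla f$ is $L$-Lipschitzian, a minimizer exists, and the step size is a constant at most $1/L$. The viscosity comes from a pointwise convergent sequence of contractions whose constants have upper limit at most $\rho\in(0,1)$. For parameters of power type and an infinite-dimensional space, we determine exactly when the method always converges strongly to the solution of the associated variational inequality. For Nesterov's momentum $1-\theta_n\sim a/n$ and viscosity $\alpha_n\sim c/n^p$, this happens if and only if $p=2$ and $c(1-\sqrt{1-\rho^2})<\kappa$, where $\kappa=4(a-3)$ for $a\le5$ and $\kappa=(a-1)^2/2$ for $a\ge5$. The objective error is then $o(n^{-2})$. In finite dimension at least two, for bounded solution sets, the exact constant is $(a-1)^2/2$ for every $a>3$.

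**MSC:** 47H09; 47J20; 47J25; 65K10; 90C25

**Keywords:** viscosity approximation; contractive mapping; proximal operator; Nesterov acceleration; variational inequality

## 1 Introduction

Let $H$ be a real Hilbert space, and let $\Gamma_0(H)$ denote the proper lower semicontinuous convex functions on $H$. Many models in signal recovery take the form

$$\min_{x\in H}F(x):=f(x)+g(x),\tag{1.1}$$

where $f,g\in\Gamma_0(H)$ and $f$ has an $L$-Lipschitzian gradient. We assume that the solution set $S$ is nonempty and write $F^*$ for the minimum value.

**Definition 1.1** For $\lambda>0$, put

$$\operatorname{prox}_{\lambda g}(x)=\arg\min_{v\in H}\Big\{\lambda g(v)+\tfrac12\|v-x\|^2\Big\},\qquad V_\lambda=\operatorname{prox}_{\lambda g}(I-\lambda\nabla f).$$

For $\lambda<2/L$, the iterates of $V_\lambda$ converge weakly to a solution [1], but not always strongly [2]. Following the viscosity method of Moudafi [3] and Xu [4], Duan and Song [5] studied

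$$x_{n+1}=\alpha_nh_n(x_n)+(1-\alpha_n)V_{\lambda_n}x_n,\tag{1.2}$$

where the contractions $h_n$ have constants bounded away from one and converge to $h$ uniformly on bounded sets. They assumed that $\alpha_n\to0$, $\sum\alpha_n=\infty$, and that $\lambda_n$ stays in a compact subset of $(0,2/L)$. They proved strong convergence to the unique $x^*\in S$ satisfying

$$\langle(I-h)x^*,x-x^*\rangle\ge0,\quad\forall x\in S.\tag{1.3}$$

For a single contraction, Sabach and Shtern [6] obtained the objective rate $O(1/n)$.

Faster rates come from adding a momentum term $\theta_n(x_n-x_{n-1})$ with $1-\theta_n\sim a/n$. Without viscosity, the standard choices give $O(n^{-2})$ [7, 8], and $o(n^{-2})$ when $a>3$ [9]. Bauschke and Tung [10] showed, however, that the accelerated method FISTA need not converge strongly. It is therefore natural to ask when viscosity and acceleration can be combined.

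The usual inertial viscosity methods truncate the momentum so that $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$; see, for example, [11]. The momentum is then treated as an error term. Untruncated momentum has been studied mainly for constant $h$, which is Tikhonov regularization [12–14]. In that case Shehu [15] recently proved strong convergence together with the rate $o(n^{-2})$, for $a>3$ and $\alpha_n=c/n^2$ with any $c>0$. Convex outer objectives are treated under geometric conditions in [16], and diagonal schemes for hierarchical variational inequalities in [17]. The difficulty with a general contraction is that $I-h$ need not be a gradient, and nonconservative forces can destabilize momentum [18].

In this paper, we study the following algorithm. Given $x_0,x_1\in H$, real numbers $\theta_n$ and $\alpha_n>0$, iterate

$$y_n=\alpha_nh_n(x_n)+(1-\alpha_n)x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=V_\lambda y_n,\tag{1.4}$$

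where $0<\lambda\le1/L$ and the contractions $h_n$ converge pointwise. Theorem 3.1 gives strong convergence with rates, without any truncation or growth condition. Theorem 3.2 gives necessary and sufficient conditions for parameters of power type in infinite dimensions. With Nesterov's momentum, the only admissible power is $\alpha_n\sim c/n^2$, which is summable, and $c$ must lie below an explicit threshold. Theorem 3.3 gives the corresponding characterization for a single contraction of unknown constant, when the parameters are exact powers and the starting index is arbitrary. Section 4 shows that, for $3<a<5$, finite-dimensional problems with bounded solution sets have a strictly larger threshold.

Our energy function extends those of [8, 9]. The idea of placing a nonconvergent orbit on a Gaussian curve is taken from Bauschke and Tung [10].

## 2 Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $P_S$ for the metric projection onto $S$. The letters $M,M'$ denote constants independent of $n$. For a given $\rho\in(0,1)$, we use the following assumptions.

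**(A1)** $f:H\to\mathbb R$ is convex with $L$-Lipschitzian gradient, $g\in\Gamma_0(H)$, $S\ne\emptyset$, and $0<\lambda\le1/L$.

**(A2)** Each $h_n:H\to H$ is $\rho_n$-Lipschitzian with $\rho_n<1$, $\limsup\rho_n\le\rho$, and $h_n(x)\to h(x)$ for every $x\in H$.

Then $P_Sh$ is a contraction, and its fixed point $x^*$ is the unique solution of (1.3).

**Lemma 2.1** (see [8]) *Under* (A1), *for all $y,v\in H$,*

$$2\lambda\big(F(V_\lambda y)-F(v)\big)\le\|y-v\|^2-\|V_\lambda y-v\|^2.$$

**Lemma 2.2** (cf. [4]) *Suppose that real numbers satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$ with $\gamma_n\in[0,1]$ for all large $n$, and that $\sum\gamma_n=\infty$. Then $\limsup a_n\le\limsup\delta_n$.*

Indeed, if $\delta>\limsup\delta_n$, then eventually $(a_{n+1}-\delta)^+\le(1-\gamma_n)(a_n-\delta)^+$.

**Lemma 2.3** (Kirszbraun–Valentine, see [19]) *A Lipschitzian map from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

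If $H$ is infinite dimensional, we identify a closed subspace of $H$ with $L^2(\mathbb R)$. For $\omega>0$, define the Gaussian curve by

$$U(\sigma)(t)=(2/\pi)^{1/4}e^{-(t-\omega\sigma)^2},\qquad\text{so that}\qquad\langle U(\sigma),U(\sigma')\rangle=e^{-\omega^2(\sigma'-\sigma)^2/2}.\tag{2.1}$$

The curve is smooth, and $\|U^{(j)}(\sigma)\|=M_j\omega^j$ with absolute constants $M_j$. In particular, $\|U\|=1$, $\|U'\|=\omega$ and $\langle U,U'\rangle=0$. Also $U(\sigma)\rightharpoonup0$ as $\sigma\to\infty$.

**Lemma 2.4** *For $B,C\ge0$, put*

$$\xi=B\Big(\frac{\omega^2}{2}U-U'\Big)-C(U''+\omega^2U),\qquad G(x)=\sup_{\sigma\ge0}e^{-2\sigma}\langle\xi(\sigma),x\rangle.$$

*Then $G$ is convex and Lipschitzian, $0$ minimizes $G$, and*

$$\operatorname{prox}_G\big(U(\sigma)+e^{-2\sigma}\xi(\sigma)\big)=U(\sigma),\quad\forall\sigma\ge0.$$

*Proof* The function $G$ is a supremum of uniformly bounded linear functionals. Letting $\sigma\to\infty$ gives $G\ge0=G(0)$. Differentiating (2.1) and using $1-2\tau\le e^{-2\tau}$, we obtain

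$$\langle\xi(\sigma),U(\sigma+\tau)\rangle=e^{-\omega^2\tau^2/2}\Big[\frac{B\omega^2}{2}(1-2\tau)-C\omega^4\tau^2\Big]\le\frac{B\omega^2}{2}e^{-2\tau}$$

for all real $\tau$, with equality at $\tau=0$. Hence, for $\sigma'\ge0$, the supremum defining $G(U(\sigma'))$ is attained at $\sigma=\sigma'$. Thus $e^{-2\sigma'}\xi(\sigma')\in\partial G(U(\sigma'))$, which is the last assertion. $\square$

## 3 Main results

We begin with a convergence theorem for general parameter sequences.

**Theorem 3.1** *Assume* (A1) *and* (A2). *Let $\{t_n\}$ and $\{s_n\}$ be positive sequences with $t_n\to\infty$. For large $n$, put*

$$d_n=1-\frac{t_n\theta_n}{t_{n-1}-1},\qquad b_n=s_n(t_{n-1}-1).$$

*Suppose that*

(i) *$\sum s_n=\infty$, $\{b_n\}$ is bounded, and $b_{n+1}-b_n=o(s_n)$;*

(ii) *$t_n\alpha_n/s_n\to1$ and $d_n/s_n\to\mu$, where $4\mu(1-\mu)>\rho^2$;*

(iii) *$t_n(t_n-1)\le(1-\eta s_n)t_{n-1}^2$ for some $\eta>0$ and all large $n$.*

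*Then every sequence generated by* (1.4) *satisfies*

$$x_n\to x^*,\qquad t_n^2\big(F(x_{n+1})-F^*\big)\to0,\qquad t_n\|x_{n+1}-x_n\|\to0.$$

*Proof* Throughout, $n$ is large. Condition (i) implies $s_n\to0$ and $\sum1/t_n=\infty$, and (ii) implies $0<\mu<1$. Set

$$u_n=x_n-x^*,\qquad z_n=u_n+(t_{n-1}-1)(x_n-x_{n-1}),\qquad\phi_n=2\lambda(F(x_n)-F^*),$$

$$k_n=h_n(x_n)-h_n(x^*),\qquad r=h(x^*)-x^*,\qquad\psi(u)=(1-\mu)\|u\|^2-2\langle r,u\rangle.$$

Define

$$E_n=t_{n-1}^2\phi_n+\|z_n\|^2+b_n\psi(u_{n-1}),\qquad D_n=t_{n-1}^2\phi_n+\|z_n\|^2+\|u_n\|^2.$$

Since $\|k_n\|\le\rho_n\|u_n\|$, condition (ii) provides $\nu_0>0$ such that

$$Q_n(z):=\mu\|z\|^2+(1-\mu)\|u_n\|^2-\langle k_n,z\rangle\ge\nu_0\big(\|z\|^2+\|u_n\|^2\big),\quad\forall z\in H.\tag{3.1}$$

Step 1. Show, without using (iii), that

$$E_{n+1}\le E_n+\big(t_n(t_n-1)-t_{n-1}^2\big)\phi_n-2s_nQ_n(z_n)+2s_n\langle r,u_n\rangle+o(s_n)(1+D_n).\tag{3.2}$$

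Apply Lemma 2.1 with $y=y_n$ and $v=(1-1/t_n)x_n+x^*/t_n$, and multiply by $t_n^2$. Convexity of $F$ gives

$$t_n^2\phi_{n+1}+\|z_{n+1}\|^2\le t_n(t_n-1)\phi_n+\|w_n\|^2,\qquad w_n=u_n+t_n(y_n-x_n).$$

From (1.4), condition (ii) and $h_n(x^*)\to h(x^*)$, we get

$$\begin{aligned}w_n&=z_n-d_n(z_n-u_n)+t_n\alpha_n\big(k_n+h_n(x^*)-x^*-u_n\big)\\&=z_n+s_n\big(k_n-\mu z_n-\tfrac12\nabla\psi(u_n)\big)+o(s_n)\big(1+\sqrt{D_n}\big).\end{aligned}$$

Consequently,

$$\|w_n\|^2\le\|z_n\|^2-2\mu s_n\|z_n\|^2+2s_n\langle k_n,z_n\rangle-s_n\langle\nabla\psi(u_n),z_n\rangle+o(s_n)(1+D_n).$$

By the definition of $z_n$ and the convexity of $\psi$,

$$s_n\langle\nabla\psi(u_n),z_n\rangle\ge2s_n\big((1-\mu)\|u_n\|^2-\langle r,u_n\rangle\big)+b_n\big(\psi(u_n)-\psi(u_{n-1})\big).$$

Finally, $(b_{n+1}-b_n)\psi(u_n)=o(s_n)(1+D_n)$ by (i). Combining these relations gives (3.2).

Step 2. Show that $\{x_n\}$ is bounded and $\phi_n\to0$.

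By (3.1), (3.2) and (iii), there is $\nu>0$ such that

$$E_{n+1}\le E_n-\nu s_nD_n+s_n\delta_n,\qquad\delta_n=2\langle r,u_n\rangle-\nu\|u_n\|^2+o(1).$$

Since $t_{n-1}\ge2$, we have $\|u_{n-1}\|\le3\sqrt{D_n}$, so $E_n\le M(D_n+\sqrt{D_n})$. Thus for each $\varepsilon>0$ there is $M_\varepsilon>0$ with

$$E_n\le\varepsilon+M_\varepsilon D_n.\tag{3.3}$$

Substituting $D_n\ge(E_n-\varepsilon)/M_\varepsilon$ and applying Lemma 2.2, we obtain

$$\limsup E_n\le\varepsilon+\frac{M_\varepsilon}{\nu}\limsup\delta_n.\tag{3.4}$$

Now $\limsup\delta_n\le\|r\|^2/\nu$, and $\psi$ is bounded below. Hence $\{t_{n-1}^2\phi_n\}$ and $\{z_n\}$ are bounded, and so $\phi_n\to0$. The identity

$$u_{n+1}=(1-1/t_n)u_n+z_{n+1}/t_n\tag{3.5}$$

shows that $\{u_n\}$ is bounded.

Step 3. Show the asserted convergence.

By Step 2 and the weak lower semicontinuity of $F$, every weak cluster point of $\{x_n\}$ belongs to $S$. Thus (1.3) gives $\limsup\langle r,u_n\rangle\le0$. It follows that $\limsup\delta_n\le0$ and $\liminf b_n\psi(u_{n-1})\ge0$. Since $\varepsilon$ is arbitrary in (3.4), we have $\limsup E_n\le0$, and therefore

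$$t_{n-1}^2\phi_n+\|z_n\|^2\to0.$$

Lemma 2.2 and (3.5) now give $u_n\to0$. Finally, $t_n(x_{n+1}-x_n)=z_{n+1}-u_n\to0$. $\square$

We next consider parameters of power type:

$$n^q(1-\theta_n)\to a,\qquad n^p\alpha_n\to c,\qquad0<q\le1,\quad a,c,p>0.\tag{3.6}$$

Nesterov's momentum corresponds to $q=1$. Define

$$\kappa=\begin{cases}a^2/2,&q<1,\\4(a-3),&q=1,\ a\le5,\\(a-1)^2/2,&q=1,\ a\ge5.\end{cases}$$

**Theorem 3.2** *Let $H$ be infinite dimensional, let $\rho\in(0,1)$, and assume* (3.6). *Algorithm* (1.4) *converges strongly to $x^*$ for all data satisfying* (A1), (A2) *and all initial points if and only if one of the following holds:*

(a) $2q<p\le q+1$;

(b) *$p=2q$ and $c\big(1-\sqrt{1-\rho^2}\big)<\kappa$.*

*Either condition is sufficient in every real Hilbert space, and gives*

$$F(x_n)-F^*=o(n^{-2q}),\qquad\|x_{n+1}-x_n\|=o(n^{-q}).$$

*Proof* Put $\iota=1$ if $q=1$, and $\iota=0$ otherwise. Put $\gamma=a-\iota$ if $p=2q$, and $\gamma=0$ if $p<2q$.

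Step 1. Show that (b) is sufficient.

Choose $\mu$ with $1-\sqrt{1-\rho^2}<2\mu<\min\{1,\kappa/c\}$. Then $4\mu(1-\mu)>\rho^2$. Since $\kappa=2\sup_{\beta>2\iota}\beta(\gamma-\beta)$, there is $\beta>2\iota$ with $\beta(\gamma-\beta)=c\mu$. Take

$$t_n=n^q/\beta,\qquad s_n=c/(\beta n^q).\tag{3.7}$$

Then $t_n\alpha_n/s_n\to1$ and $n^qd_n\to\gamma-\beta$, so $d_n/s_n\to\mu$. Moreover,

$$b_n=\frac{c}{\beta^2}\Big[\Big(1-\frac1n\Big)^q-\frac{\beta}{n^q}\Big],\qquad\frac{t_n(t_n-1)}{t_{n-1}^2}=1-\frac{\beta-2\iota+o(1)}{n^q}.\tag{3.8}$$

Hence Theorem 3.1 applies.

Step 2. Show that (a) is sufficient.

Here $q<1$. Put $s_n=(c/a)n^{q-p}=o(n^{-q})$ and $\theta_n'=\theta_n/(1-s_n/2)$, so that $1-\theta_n'\sim an^{-q}$. For large $n$, define

$$t_{n-1}=1+\sum_{k\ge n}\theta_n'\cdots\theta_k'.$$

The products decay faster than every power of $k$, so the series converges. We have $t_{n-1}=1+\theta_n't_n$, which means $d_n=s_n/2$.

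The sequence $T_n=n^q/a$ satisfies $T_{n-1}=1+o(1)+\theta_n'T_n$. Iterating this identity gives $T_{n-1}=(1+o(1))t_{n-1}$. Therefore

$$t_n\sim n^q/a,\qquad t_n-t_{n-1}=(1-\theta_n')t_n-1\to0.$$

Thus (ii) holds with $\mu=1/2$. Also $\sum s_n=\infty$, $b_n\to0$, and

$$b_{n+1}-b_n=s_{n+1}(t_n-t_{n-1})+(s_{n+1}-s_n)(t_{n-1}-1)=o(s_n).$$

Finally, $t_n(t_n-1)/t_{n-1}^2=1-(1+o(1))/t_n\le1-s_n$ for large $n$. Theorem 3.1 applies again.

For necessity, it suffices to construct a sequence that satisfies (1.4) for all $n\ge N$ and does not converge to $x^*$. Indeed, since $\alpha_n>0$, we can replace $h_1,\dots,h_{N+1}$ by constant maps that give $y_N$ and $y_{N+1}$ their required values from any initial points.

Step 3. Show failure when $p>q+1$.

Take $f=g=0$ and $h_n=0$, so that $x^*=0$, and work on a line. With $R_n=1-x_{n-1}/x_n$, the recursion becomes

$$x_{n+1}=(1+\theta_nR_n-\alpha_n)x_n,\qquad R_{n+1}=\frac{\theta_nR_n-\alpha_n}{1+\theta_nR_n-\alpha_n}.$$

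Choose $0<\varepsilon<p-q-1$ with $1+\varepsilon\ne a$. Put $\underline R_n=n^{-1-\varepsilon}$ if $q=1$ and $a<1+\varepsilon$, and $\underline R_n=-n^{-1-\varepsilon}$ otherwise. If $n$ is large and $R_n\ge\underline R_n$, then the denominator is positive, and monotonicity gives

$$R_{n+1}\ge\underline R_n\Big(1-\frac{a+o(1)}{n^q}\Big)\ge\underline R_n\Big(1+\frac1n\Big)^{-1-\varepsilon}=\underline R_{n+1}.$$

Start with $x_N=1$ and $R_N=\underline R_N$ for large $N$. Then $x_n\ge x_{n-1}/(1+n^{-1-\varepsilon})>0$ for all $n>N$, so $x_n$ stays away from zero.

Step 4. Show failure when $p\le2q$ and either $\gamma\le0$ or $c(1-\sqrt{1-\rho^2})\ge\gamma^2/2$.

Take $f=g=0$. Identify a plane in $H$ with $\mathbb C$, and let $P$ be the orthogonal projection onto it. For $m\in\mathbb C$ with $\operatorname{Re}m\ge0$, put

$$\varepsilon_n=n^{-p/2},\qquad x_1=1,\qquad x_{n+1}=e^{m\varepsilon_n}x_n.$$

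Then $|x_n|\ge1$, and Taylor's formula gives

$$\begin{aligned}\frac{x_{n+1}-x_n-\theta_n(x_n-x_{n-1})}{x_n}&=m(\varepsilon_n-\varepsilon_{n-1})+m^2\varepsilon_n^2+am\,n^{-q}\varepsilon_n+o(\varepsilon_n^2)\\&=\big(m^2+\gamma m+o(1)\big)n^{-p}.\end{aligned}$$

Hence (1.4) holds with $h_n=\zeta_nP$, where

$$\zeta_n\to\zeta=1+(m^2+\gamma m)/c.\tag{3.9}$$

If $\gamma\le0$, the equation $m^2+\gamma m+c=0$ has a root with $\operatorname{Re}m\ge0$, and this root gives $\zeta=0$. If $c>\gamma^2/2$, the choice $m=i\sqrt{c-\gamma^2/2}$ gives

$$|\zeta|^2=1-\Big(1-\frac{\gamma^2}{2c}\Big)^2.\tag{3.10}$$

Under the hypothesis of this step, one of these choices gives $|\zeta|\le\rho$. Then (A2) holds for large indices and $x^*=0$, but $x_n\not\to0$.

Step 5. Show failure in the remaining case:

$$p=2q=2,\qquad0<\gamma<4,\qquad c\big(1-\sqrt{1-\rho^2}\big)\ge\kappa=4(\gamma-2).$$

Take $f=0$ and $g=G/\lambda$, with $G$ from Lemma 2.4. Put

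$$x_n=U(\log n),\qquad y_n=x_{n+1}+(n+1)^{-2}\xi(\log(n+1)).$$

Then $x_{n+1}=V_\lambda y_n$. Since $\|x_n\|=1$ and $x_n\rightharpoonup0$, the sequence does not converge strongly. With the right-hand sides evaluated at $\log n$, we have

$$\begin{aligned}x_{n+1}-2x_n+x_{n-1}&=n^{-2}(U''-U')+O(n^{-4}),\\x_n-x_{n-1}&=n^{-1}U'-\tfrac12n^{-2}(U''-U')+O(n^{-3}),\\y_n-x_{n+1}&=n^{-2}\xi+n^{-3}(\xi'-2\xi)+O(n^{-4}).\end{aligned}\tag{3.11}$$

Solving the first equation of (1.4) for $h_n(x_n)$ therefore gives the requirement

$$h_n(x_n)=K(\log n)+e_n,\tag{3.12}$$

where $e_n\to0$ and

$$cK=cU+U''+\gamma U'+\xi=\Big(c-\frac{2-B}{2}\omega^2\Big)U+(\gamma-B)U'+(1-C)(U''+\omega^2U).\tag{3.13}$$

Take $C=1$. If $\gamma\le2$, let $0\le B<\gamma$ and $\omega^2=2c/(2-B)$. Then

$$\|K\|^2=\frac{2(\gamma-B)^2}{c(2-B)}\le\frac{2(\gamma-B)}{c},$$

which is at most $\rho^2$ when $B$ is close to $\gamma$. If $2<\gamma<4$, then $c>\kappa>0$. Take $B=4-\gamma$ and $\omega^2=8(c-\kappa)/\kappa$. This gives $cK=\kappa(U+U'/2)$ and

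$$\|K\|^2=1-(1-\kappa/c)^2\le\rho^2.$$

In both cases, define $h_n(x)=\langle x,x_n\rangle(K(\log n)+e_n)$. These maps satisfy (3.12), and their Lipschitz constants tend to $\|K\|\le\rho$. They converge pointwise to zero because $x_n\rightharpoonup0$. This is the required counterexample. $\square$

If the contraction constant is unknown, condition (b) must hold for every $\rho<1$, which means $c\le\kappa$. This bound is exact even when the contraction does not vary.

**Theorem 3.3** *Let $H$ be infinite dimensional. Suppose that $\theta_n=1-a/n^q$ and $\alpha_n=c/n^p$ for all large $n$, where $0<q\le1$ and $a,c,p>0$. The following are equivalent:*

(i) *For all data satisfying* (A1), *every contraction $h$, every starting index $N$ and all $x_{N-1},x_N\in H$, algorithm* (1.4) *with $h_n=h$ converges strongly to $x^*$.*

(ii) *Either $2q<p\le q+1$, or $p=2q$ and $c\le\kappa$.*

*Proof* The sufficiency proof of Theorem 3.2 uses only large indices, so (ii) implies (i). Suppose that (ii) fails. If $p>q+1$, Step 3 above already uses the single map $h=0$. We may therefore assume $p\le2q$ and retain the notation $\gamma$.

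Step 1. Show that (i) fails if $\gamma\le0$ or $c>\gamma^2/2$.

By (3.9) and (3.10), there is $m$ with $\operatorname{Re}m\ge0$ and $|\zeta|<1$. Perturb $m$ slightly so that $\operatorname{Re}m>0$ and $\operatorname{Re}m\ne-\gamma/2$, keeping $|\zeta|<1$. Take $f=g=0$ and $h=\zeta P$. For orbits in the plane, the vectors $X_n=(x_n,(x_n-x_{n-1})/\varepsilon_{n-1})$ satisfy

$$X_{n+1}=\big(I+\varepsilon_n(\mathcal M+o(1))\big)X_n,\qquad\mathcal M=\begin{pmatrix}0&1\\-c(1-\zeta)&-\gamma\end{pmatrix}.$$

The eigenvalues of $\mathcal M$ are $m$ and $-\gamma-m$. Label them so that $\operatorname{Re}m_1>\max\{0,\operatorname{Re}m_2\}$, and write $X_n=X_n^1(1,m_1)+X_n^2(1,m_2)$. If $|X_n^2|\le|X_n^1|/2$, then

$$|X_{n+1}^1|\ge\big(1+\varepsilon_n\operatorname{Re}m_1-o(\varepsilon_n)\big)|X_n^1|,\qquad|X_{n+1}^2|\le\tfrac12\big(1+\varepsilon_n\operatorname{Re}m_2+o(\varepsilon_n)\big)|X_n^1|.$$

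Thus the inequality $|X_n^2|\le|X_n^1|/2$ is preserved for large $n$. Start from $X_N=(1,m_1)$ with $N$ large. Since $\sum\varepsilon_n=\infty$, we obtain $|x_n|\ge|X_n^1|/2\to\infty$.

Step 2. Show that (i) fails in the remaining case: $p=2q=2$, $0<\gamma<4$ and $\kappa<c\le\gamma^2/2$.

Use the Gaussian orbit above with $B=\gamma-c/2>0$ and $C=1-c/8>0$. Formula (3.13) becomes

$$K=(1-\delta\omega^2)U+\tfrac12U'+\tfrac18U'',\qquad\delta=\tfrac18(1-\kappa/c)>0.$$

Fix $\tau$ and put $Y(\sigma)=U(\sigma+\tau)-U(\sigma)$. Since $\|Y\|$ and $\|Y'\|$ do not depend on $\sigma$, we have $\langle Y,Y'\rangle=\langle Y',Y''\rangle=0$ and $\langle Y,Y''\rangle=-\|Y'\|^2$. Hence

$$\|K(\sigma+\tau)-K(\sigma)\|^2=(1-\delta\omega^2)^2\|Y\|^2+\frac{\delta\omega^2}{4}\|Y'\|^2+\frac1{64}\|Y''\|^2.$$

By (2.1) and the derivative bounds that follow it,

$$\|Y\|\ge\tfrac12\min\{1,\omega|\tau|\},\qquad\|Y^{(j)}\|\le\omega^j\min\{2M_j,M_{j+1}\omega|\tau|\}.\tag{3.14}$$

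Therefore, uniformly in $\sigma$ and $\tau$,

$$\|K(\sigma+\tau)-K(\sigma)\|^2\le\big(1-2\delta\omega^2+O(\omega^4)\big)\|Y\|^2.$$

Fix $\omega$ so small that the factor is less than one.

Since the parameters are exact powers, (3.11) gives

$$e_n=n^{-1}Z(\log n)+O(n^{-2}),\qquad cZ=\xi'-2\xi-\tfrac a2(U''-U').$$

Both $Z$ and $Z'$ are bounded, so $\|e_{n+1}-e_n\|=O(n^{-2})$. For $l>n$, summation and (3.14) yield

$$\|e_l-e_n\|\le M\Big(\frac1n-\frac1l\Big)\le\frac Mn\min\{1,\log(l/n)\}\le\frac{M'}{n}\|x_l-x_n\|.$$

For large $N$, the map $x_n\mapsto K(\log n)+e_n$, $n\ge N$, is thus a contraction. By Lemma 2.3, it extends to a contraction $h$ of $H$. Then (3.12) holds with $h_n=h$ for $n\ge N$, and the orbit does not converge strongly. $\square$

**Remark 3.4** For constant $h$, we may take $\rho$ arbitrarily small. With $q=1$ and $a>3$, condition (b) then allows every $c>0$. This agrees with Shehu's theorem [15], where the anchor is placed slightly differently. The dividing line $p=q+1$ was identified by László [14] for the Tikhonov-regularized differential equation.

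**Remark 3.5** For $q=1$ and $1<a<5$, the necessity of the $\rho$-dependent bound uses contractions that need only converge pointwise. We do not determine the threshold for a single contraction with a prescribed constant in that range. Our theorems also do not cover the variable steps up to $2/L$ allowed in (1.2).

## 4 The finite-dimensional case

For $3<a<5$ we have $4(a-3)<(a-1)^2/2$. The next theorem shows that the larger constant is the correct one for finite-dimensional problems with bounded solution sets.

**Theorem 4.1** *Let $2\le\dim H<\infty$ and $\rho\in(0,1)$. Suppose that $n(1-\theta_n)\to a>3$ and $n^2\alpha_n\to c>0$. Algorithm* (1.4) *converges to $x^*$ for all data satisfying* (A1), (A2) *with $S$ bounded, and all initial points, if and only if*

$$c\big(1-\sqrt{1-\rho^2}\big)<(a-1)^2/2.\tag{4.1}$$

*In that case $F(x_n)-F^*=o(n^{-2})$.*

*Proof* Put $\gamma=a-1>2$. If (4.1) fails, use the orbit giving (3.10). It lies on the unit circle and has $y_n=x_{n+1}$, so it remains an orbit when $g$ is the indicator function of the closed unit ball. This proves necessity.

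Assume (4.1). Choose $\mu$ with $1-\sqrt{1-\rho^2}<2\mu<\min\{1,\gamma^2/(2c)\}$, and then $\beta\in(\gamma/2,\gamma)$ with $\beta(\gamma-\beta)=c\mu$. Use (3.7) with $q=1$ and the notation of Theorem 3.1, whose conditions (i) and (ii) hold. Write $\mathcal R_n$ for any term of the form $o(1/n)(1+D_n)$. By (3.2) and (3.8),

$$E_{n+1}\le E_n+\frac{2-\beta}{n}t_{n-1}^2\phi_n-2s_nQ_n(z_n)+2s_n\langle r,u_n\rangle+\mathcal R_n.\tag{4.2}$$

Step 1. Show that $\chi_n:=x_n-P_Sx_n\to0$.

We have $\beta>1$ and $t_{n-1}^2\phi_n\le E_n+M$. Thus (3.1) and (4.2) give $E_{n+1}\le E_n+(E_n+M')/n$ for large $n$. Hence $(E_n+M')/n$ is eventually nonincreasing, and $\phi_n=O(1/n)$.

Since $H$ is finite dimensional and $S$ is nonempty and bounded, the sublevel sets of $F$ are compact. Therefore $\{x_n\}$ is bounded, $\chi_n\to0$ and $\limsup\langle r,u_n\rangle\le0$. In particular, the term containing $r$ in (4.2) is at most $\mathcal R_n$.

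Step 2. Derive a second estimate for $\phi_n$.

Put $\Delta_n=x_n-x_{n-1}$. Lemma 2.1 with $v=P_Sx_n$ gives

$$\phi_{n+1}+\|\chi_n+\Delta_{n+1}\|^2\le\|\chi_n+y_n-x_n\|^2.$$

Here $\|\Delta_n\|\le M\sqrt{D_n}/n$ and $\|y_n-x_n-\Delta_n\|\le M(1+\sqrt{D_n})/n^2$. Thus the quantity $j_n=\phi_n+\|\Delta_n\|^2+2\langle\chi_{n-1},\Delta_n\rangle$ is of the form $\mathcal R_n$, and

$$j_{n+1}\le j_n-\phi_n+2\langle\chi_n-\chi_{n-1},\Delta_n\rangle+\mathcal R_n/n.$$

Set $J_n=t_{n-1}j_n$, $v_n=z_n-u_n$ and $\pi_n=(t_{n-1}-1)(\chi_n-\chi_{n-1})$. Since $I-P_S$ is firmly nonexpansive,

$$\|\pi_n\|^2\le\langle\pi_n,v_n\rangle,\qquad\|\pi_n\|\le\|v_n\|.\tag{4.3}$$

Multiplying the inequality for $j_{n+1}$ by $t_n$, we obtain

$$J_{n+1}\le J_n+\frac{\beta}{n}\big(2\langle\pi_n,v_n\rangle-t_{n-1}^2\phi_n\big)+\mathcal R_n.\tag{4.4}$$

Step 3. Show the asserted convergence.

Since $\gamma>2$, we can choose $\tau\in(0,1)$ with $\eta:=\tau(\gamma-\beta)+\beta-2>0$. Expanding $Q_n$ and using (4.3), we get

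$$Q_n(z_n)-\mu\tau\langle\pi_n,v_n\rangle\ge Q_n(z_n-\tau\pi_n)-\tau\langle\pi_n,k_n-2\mu u_n\rangle.\tag{4.5}$$

Define the Lipschitzian map

$$\ell(x)=2c\tau\beta^{-2}\big(h(x)-h(x^*)-2\mu(x-x^*)\big).$$

In finite dimensions, (A2) implies that $h_n\to h$ uniformly on bounded sets. Together with $\chi_n\to0$, this gives

$$\begin{aligned}2s_n\tau\langle\pi_n,k_n-2\mu u_n\rangle&=\langle\chi_n-\chi_{n-1},\ell(x_n)\rangle+\mathcal R_n\\&=\langle\chi_n,\ell(x_n)\rangle-\langle\chi_{n-1},\ell(x_{n-1})\rangle+\mathcal R_n.\end{aligned}\tag{4.6}$$

Now put

$$\widetilde E_n=E_n+\frac{\tau(\gamma-\beta)}{\beta}J_n-\langle\chi_{n-1},\ell(x_{n-1})\rangle=E_n+o(1)(1+D_n).$$

Since $\mu s_n=(\gamma-\beta)/n$, relations (4.2) and (4.4)–(4.6) yield

$$\widetilde E_{n+1}\le\widetilde E_n-\frac{\eta}{n}t_{n-1}^2\phi_n-2s_nQ_n(z_n-\tau\pi_n)+\mathcal R_n.$$

By (4.3), $\|(z_n-\tau\pi_n)-u_n\|\ge(1-\tau)\|z_n-u_n\|$. Hence (3.1) provides $\nu>0$ such that

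$$\widetilde E_{n+1}\le\widetilde E_n-\frac{\nu}{n}D_n+o(1/n).$$

By (3.3), for every $\varepsilon>0$ we eventually have $\widetilde E_n\le2\varepsilon+(M_\varepsilon+1)D_n$. Lemma 2.2 therefore gives $\limsup\widetilde E_n\le0$. On the other hand, Step 1 gives

$$\widetilde E_n\ge(1-o(1))\big(t_{n-1}^2\phi_n+\|z_n\|^2\big)-o(1).$$

Thus $n^2\phi_n\to0$ and $z_n\to0$. By (3.5) and Lemma 2.2, $x_n\to x^*$. $\square$

**Example 4.2** Take $\theta_n=(n-1)/(n+3)$ and $\alpha_n=c/(n+3)^2$, so that $a=4$. In infinite dimensions, (1.4) converges strongly to $x^*$ for all data satisfying (A1), (A2), whatever the value of $\rho<1$, exactly when $c\le4$. For the class in Theorem 4.1, the exact condition is $c\le9/2$.

The latter class contains the problem tested in [5], where $f(x)=\frac12\|Ax-b\|^2$ and $g(x)=\|x\|_1$ on $\mathbb R^{17}$. For that problem, any $0<c\le9/2$, any $0<\lambda\le1/\|A^TA\|$ and any sequence satisfying (A2) give $x_n\to x^*$ and $F(x_n)-F^*=o(n^{-2})$.
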